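# A Representation Theorem for Tetrads, Pentads, and All Binomial Constraints on Covariance Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

The tetrad representation theorem and its extension, the trek separation theorem, tell from the graph of a linear structural equation model when a minor of the covariance matrix vanishes for all values of the parameters. This paper gives a graphical condition necessary and sufficient for one product of minors to equal another for all values of the parameters. The minors may be of any number and order, and the model may have feedback and correlated errors. Its parameters are assumed to vary freely. The condition can be checked in deterministic polynomial time. It applies in particular to Kelley's pentad, and it yields a basis for the multiplicative constraints on any given list of nonvanishing minors.

## 1 Introduction

A linear structural equation model on a finite set $V$ of variables has one equation $\sum_u \lambda_{vu}X_u=\varepsilon_v$ for each $v\in V$. Its graph has an arrow $u\to v$ when the off-diagonal coefficient $\lambda_{vu}$ may be nonzero, and an edge $u\leftrightarrow v$ when $\varepsilon_u$ and $\varepsilon_v$ may be correlated. We allow directed cycles. The matrix $\Lambda=(\lambda_{vu})$ is invertible with nonzero diagonal, the error covariance matrix $\Omega=(\omega_{uv})$ is positive definite, and the permitted entries are otherwise free. (Dividing each equation by $\lambda_{vv}$ gives the customary form of the model.) The covariance matrix of the variables is $\Sigma=\Lambda^{-1}\Omega\Lambda^{-\top}$. As in Shafer, Kogan, and Spirtes (1993), a constraint on $\Sigma$ is *structural* if it holds for all values of the parameters. Latent variables are members of $V$ that the constraint does not mention.

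The study of such constraints began with the vanishing tetrad differences of Spearman (1904). Spirtes, Glymour, and Scheines (1993) characterized them in directed acyclic graphs by means of choke points. Shafer, Kogan, and Spirtes (1993) showed that all the tetrad differences between two disjoint sets vanish exactly when the sets have a choke point between them. Sullivant, Talaska, and Draisma (2010) extended this to submatrices of every rank with their trek separation theorem, and Draisma, Sullivant, and Talaska (2013) treated graphs with cycles. Spirtes (2013) relaxed linearity, and Robeva and Seby (2021) considered determinants of higher cumulants. These results concern the vanishing of determinants.

Other constraints say that two products of determinants are equal, although no factor need vanish. The pentad of Kelley (1928) can be written

$$\det\Sigma_{125,345}\,\det\Sigma_{13,24}=\det\Sigma_{135,245}\,\det\Sigma_{12,34}; \tag{1}$$

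the variance $\sigma_{55}$ cancels, and the usual twelve terms remain (see Drton, Sturmfels, and Sullivant 2007). The Verma constraint can be written

$$\det\Sigma_{123,123}\;\sigma_{14}=\det\Sigma_{123,124}\;\sigma_{13}. \tag{2}$$

Drton, Robeva, and Weihs (2020) study such expressions as nested determinants and give sufficient graphical conditions for them to vanish. Sullivant (2008) and Misra and Sullivant (2021) identify classes of graphs whose constraints are all generated by binomials in the covariances.

It is therefore natural to ask which graphs entail an equation

$$\prod_{k=1}^m\det\Sigma_{A_k,B_k}=\kappa\prod_{k=1}^m\det\Sigma_{A'_k,B'_k}, \tag{3}$$

where $\kappa$ is a constant. Theorem 4.1 answers this question for all graphs and all minors. We attach an undirected graph to each minor and cut it into *blocks*. When none of the minors vanishes identically, (3) is structural for some $\kappa$ if and only if the blocks on its two sides can be paired as *twins*, a relation defined by a separation condition. The constant is then $\pm1$, and it too can be read from the graph.

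The main difficulty is that different blocks can have the same determinant, because part of a block can sometimes be transposed while the rest stays fixed. Partial transposition is familiar from the study of matrices with equal principal minors (Loewy 1986; Al Ahmadieh 2023). The closest result is that of Chatterjee, Ghosh, Gurjar, and Raj (2024), who decide in polynomial time whether two symbolic determinants are equal when every symbol has a coefficient matrix of rank one. That hypothesis fails here, since a path coefficient can occur on both sides of a trek. Theorem 3.7 handles these repeated symbols.

A search that compares the constraints found in data with those entailed by a candidate model must be able to calculate the latter. One constraint can always be tested, with a small chance of error, at random parameter values. Our criterion is exact and identifies the parts of the graph responsible for a constraint. It also finds all the multiplicative constraints on a list of nonvanishing minors at once. It does not address sums of three or more products of minors, or models with tied parameters.

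## 2 Frames, Blocks, and Twins

This section contains only graph theory. A *frame* is a finite undirected graph, with loops allowed but without parallel edges, together with two sets of vertices $I$ and $J$ of equal size, such that

1. every vertex is in $I\cup J$, and every edge joins a member of $I$ to a member of $J$;
2. no two loopless vertices of $I\cap J$ are adjacent.

The vertices in $I\cap J$ are *inner*. Those in $I\setminus J$ are *row terminals*, and those in $J\setminus I$ are *column terminals*. Only inner vertices can have loops. We do not count a vertex among its own neighbors.

The *double* of a frame is the bipartite graph with a vertex "row $i$" for each $i\in I$ and a vertex "column $j$" for each $j\in J$. Row $i$ *meets* column $j$ when an edge or loop joins $i$ to $j$. Thus an inner vertex has two copies in the double, and a terminal has one. A *matching* is a bijection $\pi:I\to J$ such that each row $i$ meets column $\pi(i)$.

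Subsets of $I$ and $J$ of equal size, with the edges between them, form a *subframe*. If $c$ is an inner vertex of a frame $D$, we write $D-c$ for the subframe without row $c$ and column $c$.

The arrows $i\mapsto\pi(i)$ of a matching divide the vertices into paths and cycles. Each path runs from a row terminal to a column terminal, with inner vertices in between. Each cycle consists of inner vertices. A cycle of length one is a loop, and a cycle of length two is an edge used twice. We call the other cycles *long*.

**Lemma 2.1** *A frame that has a matching has one without long cycles.*

**Proof** Replace a long even cycle by alternate edges, each used twice. A long odd cycle contains a looped vertex, by condition 2. Use that loop, and cover the rest of the cycle by edges used twice. □

A nonempty frame is *elementary* if it has a matching and every nonempty proper set of columns meets more rows than it has members. We use two classical facts (Dulmage and Mendelsohn 1958; Brualdi and Ryser 1991, Chapter 4).

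First, an elementary frame satisfies the same condition with rows and columns exchanged, and deleting any one row and any one column leaves a subframe with a matching.

Second, the rows and columns of a frame with a matching can be partitioned in exactly one way into elementary subframes that can be ordered so that no row meets a column of an earlier subframe. These are the *blocks* of the frame. To find them, fix a matching $\pi$, draw an arrow $i\to i'$ whenever row $i$ meets column $\pi(i')$, and take the strongly connected components together with their images under $\pi$.

Before comparing blocks, we simplify them. A *funnel* is a nonempty set $Z$ of loopless inner vertices whose neighbors are all inner and number exactly $|Z|+1$. These neighbors have loops, by condition 2. To *contract* the funnel is to delete $Z$ and merge its neighbors into one looped inner vertex, identifying parallel edges. This is a symmetric version of the tight cut contraction of matching theory (Lovász 1987).

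**Lemma 2.2** *Contracting a funnel in an elementary frame gives an elementary frame.*

**Proof** Let $P$ be the set of neighbors of $Z$, let $p$ be the new vertex, and let $C$ be a nonempty proper set of columns of the new frame. If $C$ does not meet row $p$, then $p\notin C$, and $C$ meets the same rows as before.

Suppose $C$ meets row $p$ and $s$ other rows. We need $s\ge|C|$. If $p\notin C$, then in the old frame the proper set $C\cup Z$ meets $s+|Z|+1$ rows. If $p\in C$, then the proper set $(C\setminus\{p\})\cup P\cup Z$ has $|C|+2|Z|$ members and meets at most $s+2|Z|+1$ rows. In both cases $s\ge |C|$ follows. Hall's theorem now supplies a matching; if $p$ is the only vertex, its loop is one. □

Two frames are *alike* if they have the same graph and the same inner vertices. A terminal is then *kept* if it is of the same kind in both frames, and *turned* otherwise. Adjacent terminals are of opposite kinds in each frame, so both are kept or both are turned. Alike frames have the same funnels, and they remain alike when a funnel is contracted.

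A *coloring* of two alike frames gives every edge other than a loop one of the colors "kept" and "turned", in such a way that an edge at a terminal has the color of that terminal. An inner vertex $c$ is a *hinge* in one of the frames, $D$, if it separates the colors in the following sense:

> Whenever $cu$ is kept and $cv$ is turned, no path in the double of $D-c$ joins a copy of $u$ to a copy of $v$.

In particular, an inner vertex at which only one color appears is a hinge.

Two elementary frames are *twins* if they are alike and, after funnels have been contracted until none remains, there is a coloring for which every inner vertex is a hinge in both frames. The proof of Theorem 3.7 applies to any order of contraction, so the order does not matter.

An elementary frame is a twin of itself and of the frame obtained by exchanging $I$ and $J$. For a less obvious example, take looped inner vertices $p$ and $q$, and a loopless inner vertex $z$ adjacent to both. Add terminals $a_1,b_1,a_2,b_2$, each adjacent to $p$ and $q$, and the edges $a_1b_1$ and $a_2b_2$. Let the row terminals be $a_1,a_2$ in one frame and $a_1,b_2$ in the other. Contracting the funnel $\{z\}$ leaves one inner vertex, which is a hinge, so the frames are twins.

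The next lemma relates hinges to matchings.

**Lemma 2.3** *Given a coloring, an inner vertex $c$ of an elementary frame $D$ is a hinge if and only if no matching of $D$ uses edges of both colors at $c$.*

**Proof** Fix a matching $\pi$ of $D-c$. It shows that each component of the double of $D-c$ has as many rows as columns. So if a matching of $D$ sends $c$ to $u\ne c$ and $v$ to $c$, then column $u$ and row $v$ lie in the same component. At a hinge, $cu$ and $cv$ must therefore have the same color.

Conversely, suppose no matching uses both colors at $c$. On the rows of $D-c$, draw $i\to i'$ when row $i$ meets column $\pi(i')$. Call $i$ a *start* if row $c$ meets column $\pi(i)$, and a *finish* if row $i$ meets column $c$. In each role, give it the color of the corresponding edge at $c$.

A directed path $i_0\to\cdots\to i_k$ from a start to a finish, with $k\ge0$, gives a matching
$$c\mapsto\pi(i_0),\quad i_0\mapsto\pi(i_1),\quad\ldots,\quad i_k\mapsto c$$
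that agrees with $\pi$ elsewhere. Hence a start has the same color as every finish it reaches.

Every row $i$ is reached from a start. To see this, take a matching of $D$ with row $i$ and column $c$ deleted, and follow it and $\pi^{-1}$ alternately, beginning at row $c$. Similarly, a matching with row $c$ and column $\pi(i)$ deleted shows that $i$ reaches a finish.

So the starts that reach $i$ and the finishes that $i$ reaches all have one color. Give this color to row $i$ and column $\pi(i)$. Arrows preserve it, so it is constant on each component of the double of $D-c$. Each copy of a neighbor $u$ of $c$ receives the color of $cu$. Thus $c$ is a hinge. □

The lemma shows why contraction is needed in the example above. Before contraction, the edge $pz$ lies on a path from $a_1$ to $b_1$ in one matching and on a path from $a_2$ to $b_2$ in another, so neither color suits it.

**Lemma 2.4** *Whether two elementary frames are twins can be decided in deterministic polynomial time.*

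**Proof** Check first that they are alike. Let $Y$ be the set of loopless inner vertices with only inner neighbors. Every nonempty $Z\subseteq Y$ has at least $|Z|+1$ neighbors. So $y\in Y$ lies in a funnel exactly when $Y$, with two extra copies of $y$, cannot be matched into its neighbors. A set violating Hall's condition then gives a funnel. Each contraction reduces the number of vertices.

When no funnel remains, tie two edges $cu$ and $cv$ at an inner vertex $c$ if copies of $u$ and $v$ are connected in the double of either frame with $c$ deleted. The required coloring exists exactly when no chain of ties leads from an edge at a kept terminal to an edge at a turned terminal. □

## 3 Determinants of Frames

We now attach a distinct symbol to each edge and loop, using the same symbol in every frame that contains it. The *matrix* $M$ of a frame has rows $I$ and columns $J$. Its $(i,j)$ entry is the symbol of the edge $ij$, or zero if there is no such edge. The *determinant* of the frame is $F=\det M$, defined up to sign. When $F\neq0$ we write $W=M^{-1}$, with rows indexed by $J$ and columns by $I$. Linear algebra is done over the field of rational functions in the symbols.

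A symbol is *simple* if it belongs to a loop or to an edge at a terminal. Simple symbols occur once in $M$, and the others occur twice. If we weight each symbol by the number of ends its edge has at a vertex $v$, then $F$ is homogeneous of weight two for inner $v$ and weight one for terminal $v$.

List the inner vertices first in both $I$ and $J$, in the same order. Then the sign of a matching $\pi$ is

$$(-1)^{|I\cap J|-\gamma(\pi)}\operatorname{sgn}\bar\pi, \tag{4}$$

where $\gamma(\pi)$ is its number of cycles and $\bar\pi$ is the bijection from row terminals to column terminals given by its paths. Indeed, a cycle of length $l$ contributes $(-1)^{l-1}$, and each inner vertex on a path contributes $-1$.

We begin with two preliminary lemmas. The first is a form of the absence of cancellation found by Draisma, Sullivant, and Talaska (2013).

**Lemma 3.1**

1. *The monomial of every matching occurs in $F$. If $F\ne0$, some coefficient of $F$ is $\pm1$.*
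2. *If a submatrix of $M$ has a right kernel of dimension at least $d$, then some set $C$ of its columns meets at most $|C|-d$ of its rows.*
3. *In an elementary frame, every symbol occurs in $F$ and every entry of $W$ is nonzero.*

**Proof** A monomial determines the paths of a matching and, up to direction, its cycles. By (4), it determines the sign. If there are no long cycles, it determines the matching. With Lemma 2.1, this proves Statement 1.

Applying Statement 1 to subframes, we see that the rank of any submatrix is the largest number of its nonzero entries lying in distinct rows and columns. Statement 2 is now the deficiency form of Hall's theorem. Statement 3 holds because every cofactor of $M$ is the determinant of a subframe with a matching. □

The second lemma adapts a theorem of Frobenius on matrices of distinct symbols (see Brualdi and Ryser 1991, Chapter 9). The use of second derivatives to detect factors appears in Al Ahmadieh and Vinzant (2024).

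**Lemma 3.2** *The determinant of an elementary frame is irreducible.*

**Proof** If distinct simple symbols $\xi$ and $\eta$ occupy positions $(i,j)$ and $(k,l)$, then
$$\partial_\xi\partial_\eta\log F=-W_{jk}W_{li}\ne0.$$
Since $F$ has degree one in each of them, they lie in the same irreducible factor. So one irreducible factor contains all the simple symbols.

Factors of a homogeneous polynomial are homogeneous. This factor therefore has the full weight of $F$ at every terminal and every looped vertex. Every edge has an end of one of these kinds, so the complementary factor is constant. □

We turn to the question of when two determinants agree. The next lemma shows that funnels can be set aside.

**Lemma 3.3** *The determinants of two alike elementary frames agree up to sign if and only if they do so after a funnel is contracted.*

**Proof** Let $Z$ be the funnel, $P$ its set of neighbors, and $K=M_{P,Z}$. Define $\zeta$ by $\zeta^\top v=\det[K\ v]$. By Hall's theorem and Lemma 3.1, every entry of $\zeta$ is nonzero. Choose $v$ with $\zeta^\top v=1$ and put $L=[K\ v]^{-1}$. Then $\det L=1$, the last row of $L$ is $\zeta^\top$, and $LK$ is an identity matrix followed by a zero row.

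Multiply the rows $P$ of $M$ by $L$ and the columns $P$ by $L^\top$, and expand along the rows and columns $Z$. This shows that $F$ is, up to sign, the determinant of the contracted frame under a substitution. The new loop receives $\zeta^\top M_{P,P}\zeta$. The new edge to $u$ receives $\sum_p\zeta_p\xi_{pu}$, summed over the edges $pu$ with $p\in P$, where $\xi_{pu}$ is the symbol of $pu$.

The substitution is the same for both frames. Over the field generated by the symbols in $K$, the substituted values and the unchanged symbols are nonzero linear forms in disjoint sets of symbols. They are therefore algebraically independent, and the lemma follows. □

Suppose now that $D$ and $D'$ are alike elementary frames whose determinants agree, with signs chosen so that $F=F'$. Primes refer to $D'$ throughout. We examine this equation at one inner vertex $c$.

Let $N$ be the set of neighbors of $c$, and let $x=(x_u)_{u\in N}$ list the symbols on the edges $cu$. Let $\omega_c$ be the symbol on the loop at $c$, or zero if there is none. Let $g$ be the inverse of the matrix of $D-c$, and let $E$ be the determinant of that matrix, signed as the cofactor of position $(c,c)$ in $F$. Define an $N\times N$ matrix $G$ by
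$$G_{uv}=Eg_{uv}\quad\text{if }u\in J\text{ and }v\in I,\qquad G_{uv}=0\quad\text{otherwise}.$$
Neither $E$ nor $G$ involves $x$ or $\omega_c$, and

$$F=\omega_cE-Q,\qquad Q=x^\top Gx. \tag{5}$$

By Lemma 3.1, $G_{uv}\ne0$ exactly when some matching sends $c$ to $u$ and $v$ to $c$.

From $F=F'$ we get $Q=Q'$. Hence the matrices
$$S=G^\top-G',\qquad T=G'-G$$
are antisymmetric. Put $\Delta=E-E'$. If $c$ has a loop, then $\Delta=0$. For a looped vertex $q$, write $\partial_q$ for differentiation with respect to the symbol on its loop.

**Lemma 3.4**

1. *If $u\in N$ is a kept terminal, row $u$ of $T$ is zero. If it is a turned terminal, row $u$ of $S$ is zero.*
2. *If $q\in N$ has a loop, then $\partial_qE=G_{qq}=G'_{qq}=\partial_qE'$, and*
$$E\,\partial_qG=G_{qq}G-G_{\cdot q}G_{q\cdot}, \tag{6}$$
*and likewise with primes. In particular, $\partial_q\Delta=0$, and $\partial_qQ$ does not involve $x_q$.*
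3. *If $q\in N$ has a loop, then*
$$\Delta\,\partial_qQ=(Sx)_q\,(Tx)_q. \tag{7}$$

**Proof** For a kept terminal, $G$ and $G'$ both vanish in row $u$ or both vanish in column $u$. For a turned terminal, the same is true of $G^\top$ and $G'$. Antisymmetry gives Statement 1.

Statement 2 follows from $\partial_qE=Eg_{qq}$, $\partial_qg=-g_{\cdot q}g_{q\cdot}$, and $T_{qq}=0$. Row $q$ and column $q$ of the right side of (6) are zero.

For Statement 3, put $a=(Gx)_q$ and $b=(G^\top x)_q$, so that $a+b=a'+b'$. By (6),
$$E\,\partial_qQ=G_{qq}Q-ab,\qquad E'\,\partial_qQ=G_{qq}Q-a'b'.$$
Subtracting gives $\Delta\,\partial_qQ=a'b'-ab=(b-a')(a'-a)$, which is (7). □

The next two lemmas show that if $c$ has an inner neighbor, then $\Delta$ can be nonzero only when $c$ lies in a funnel.

**Lemma 3.5** *Suppose $c$ is loopless, has an inner neighbor, and has $\Delta\ne0$. Then all neighbors of $c$ are inner, and $W_{N,N}$ is symmetric of rank one.*

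**Proof** Every inner neighbor of $c$ has a loop. Let $q$ be one. Up to sign, $\partial_qQ$ is the determinant of $D-q$, so it is nonzero. By (7), it is a product of two linear forms in $x$ over the field generated by the other symbols.

If row $c$ and column $c$ were in the same block of $D-q$, that block would contribute a factor of degree two in $x$. The factor would be irreducible over this field, by Lemma 3.2 and Gauss's lemma. So they are in different blocks.

Give row $c$ and column $c$ separate vectors of symbols for the moment. The block factorization then shows that the bilinear form with matrix $\partial_qG$ is a product of two linear forms:
$$\partial_qG=\ell r^\top,$$
with $\ell$ and $r$ nonzero and free of $x$.

The same argument applies to $G'$. Since $Q=Q'$, unique factorization shows that $\partial_qG'$ is $\ell r^\top$ or $r\ell^\top$. Exchanging the rows and columns of $D'$ transposes $G'$, exchanges $S$ with $T$, and exchanges kept with turned terminals. So we may assume
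$$\partial_qT=0,\qquad \partial_qS=r\ell^\top-\ell r^\top.$$
By (7), the rows $q$ of $S$ and $T$ are nonzero multiples of $\ell^\top$ and $r^\top$, in some order.

We claim that $\ell$ and $r$ are proportional. Suppose they are not, and choose $p$ with $T_{qp}\ne0$. Then $\ell_p$ and $r_p$ are not both zero, so row $p$ of $\partial_qS$ is nonzero. Thus row $p$ is nonzero in both $S$ and $T$. By Lemma 3.4, $p$ is not a terminal, and so it has a loop. Apply $\partial_q$ to equation (7) for $p$:
$$\Delta\,\partial_p\partial_qQ=\big((\partial_qS)x\big)_p\,(Tx)_p.$$
The right side is nonzero and involves $x_q$, because $T_{pq}\ne0$. The left side does not involve $x_q$. This contradiction proves the claim.

It follows that $\partial_qG$ is a multiple of $\ell\ell^\top$, and that row $q$ of $G^\top-G=S+T$ is a multiple of $\ell^\top$.

Also $G_{qq}\ne0$. For if $\ell_p\ne0$, then $\partial_qG_{pp}\ne0$, so $p$ is inner and
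$$\partial_pG_{qq}=\partial_p\partial_qE=\partial_qG_{pp}\neq0.$$
Equation (6) now shows that all rows and columns of $G$ lie in the space $\Pi$ spanned by $\ell$ and $G_{\cdot q}$.

Write $W_{N,N}$ with zeros in undefined positions, as we did for $G$. Block inversion gives
$$W_{N,N}=\frac1E\left(G-\frac{Gxx^\top G}{Q}\right).$$
Its rows and columns lie in $\Pi$ and are orthogonal to $x$. Since $\ell^\top x\ne0$, the vectors of $\Pi$ orthogonal to $x$ form a space of dimension at most one. So $W_{N,N}$ is symmetric, and its rank is one because $W_{qq}\neq0$.

Finally, if $p\in N$ were a terminal, exactly one of the entries $(p,q)$ and $(q,p)$ would be nonzero, by Lemma 3.1. This contradicts symmetry. □

**Lemma 3.6** *Let $c$ be a loopless inner vertex of an elementary frame. If all its neighbors are inner and $W_{N,N}$ is symmetric of rank one, then $c$ lies in a funnel.*

**Proof** Call a set of columns *tight* if it contains $c$, is disjoint from $N$, and meets at most one more row than it has members. Since the frame is elementary, it then meets exactly one more. Define tight sets of rows in the same way.

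The vectors $y$ supported on $N$ with $(Wy)_N=0$ form a space of dimension $|N|-1$. Their images $Wy$ give a subspace of that dimension in the kernel of $M_{I\setminus N,\,J\setminus N}$. By Lemma 3.1, some $C\subseteq J\setminus N$ meets at most $|C|-|N|+1$ rows outside $N$. Column $c$ meets exactly the rows $N$, so we may include it in $C$. Then $C$ is tight.

Let $R$ be the set of rows that $C$ does not meet. It contains $c$, is disjoint from $N$, and meets only the $|R|+1$ columns outside $C$. So it is tight too. Choose minimal tight sets $C_0\subseteq C$ and $R_0\subseteq R$. Note that $M_{R_0,C_0}=0$.

Fix $q\in N$ and put
$$z=(W_{qp}/W_{qq})_{p\in N}=(W_{pq}/W_{qq})_{p\in N}.$$
Let $P\supseteq N$ be the set of rows met by $C_0$, and let $w=(W_{qi}/W_{qq})_{i\in P}$. The matrix $M_{P,C_0}$ has full column rank and one more row than it has columns. Since $q\notin C_0$, the vector $w$ spans its left kernel, and $w_q=1$. Thus $z=w_N$ is a function of the symbols in the columns $C_0$. In the same way, it is a function of the symbols in the rows $R_0$.

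We claim that $z$ depends on every symbol $\xi$ that occurs exactly once in the columns $C_0$. Suppose $\xi$ is at $(i,j)$ and $\partial_\xi z=0$. Differentiating $w^\top M_{P,C_0}=0$ gives
$$(\partial_\xi w)^\top M_{P,C_0}=-w_i\,e_j^\top,$$
where $e_j$ is a unit vector and $w_i\ne0$. Since $\partial_\xi w$ vanishes on $N$, the vector $e_j^\top$ is in the row space of $M_{P\setminus N,\,C_0}$.

Column $c$ of that matrix is zero, so $j\ne c$. Its kernel has dimension at least $|N|-1$, and every vector in the kernel vanishes at $j$. Deleting column $j$ therefore leaves a kernel of the same dimension. As above, Lemma 3.1 gives a tight subset of $C_0\setminus\{j\}$. This contradicts minimality and proves the claim.

So a symbol occurring exactly once in the columns $C_0$ also occurs in the rows $R_0$, necessarily in a different position. In particular, no simple symbol occurs in the columns $C_0$. Hence the members of $C_0$ are inner and loopless, and none is adjacent to a row terminal.

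No two members of $C_0$ are adjacent, so every symbol in these columns occurs there exactly once. If a symbol is at $(p,j)$ with $j\in C_0$, its other position is $(j,p)$, and so $j\in R_0$. Thus $C_0\subseteq R_0$.

By symmetry, $R_0\subseteq C_0$, and no member of this set is adjacent to a column terminal. Therefore $C_0$ is a funnel. □

We can now prove the central result.

**Theorem 3.7** *For two elementary frames $D$ and $D'$, the following statements are equivalent.*

1. *$D$ and $D'$ are twins.*
2. *$F=\pm F'$.*
3. *$F$ is a constant multiple of $F'$.*

**Proof** Statements 2 and 3 are equivalent because both polynomials have integer coefficients and each has a coefficient $\pm1$.

Assume Statement 1. By Lemmas 2.2 and 3.3, we may suppose that the funnels have been contracted. By Lemma 2.3, each path of a matching of either frame has a single color, which is also the color of its two terminals. Reversing the turned paths is therefore a bijection between the matchings of $D$ and those of $D'$, and it preserves monomials and cycles.

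List the kept terminals before the turned ones, ordering each group in the same way in both frames. Reversal replaces the turned part of $\bar\pi$ by its inverse and leaves the kept part alone. So it preserves the sign (4), and Statement 2 follows.

Now assume $F=F'$. By Lemma 3.1, the determinant identifies the edges of an elementary frame, and its weights identify the inner vertices. So the frames are alike. By Lemmas 2.2 and 3.3, we may suppose that they have no funnel.

We first add loops. Let $c$ be a loopless inner vertex with an inner neighbor. By Lemmas 3.5 and 3.6, $E=E'$ at $c$. By (5), the determinants remain equal if we put a loop with a new symbol at $c$ in both frames. The frames remain alike, elementary, and free of funnels. Repeat this until every edge between inner vertices has loops at both ends. A hinge in the enlarged frames is also a hinge without the added loops, so it suffices to color the enlarged frames.

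Give each edge at a terminal the color of that terminal. Color an edge $cu$ between inner vertices kept if $W_{uc}=W'_{uc}$, and turned otherwise. This does not depend on the order of $c$ and $u$, because differentiating $\log F=\log F'$ by the symbol of the edge gives $W_{uc}+W_{cu}=W'_{uc}+W'_{cu}$.

Fix an inner vertex $c$. We claim that row $u$ of $T$ is zero when $cu$ is kept, and row $u$ of $S$ is zero when $cu$ is turned. For a terminal $u$, this is Lemma 3.4.

For an inner $u$, we have $W_{uc}=-(Gx)_u/F$, and so $W_{uc}-W'_{uc}=(Tx)_u/F$. Thus $cu$ is kept exactly when row $u$ of $T$ is zero. Both $c$ and $u$ have loops, so (7) gives $(Sx)_u(Tx)_u=0$. The claim follows.

Let $cu$ be kept and $cv$ turned. Then $T_{uv}=S_{uv}=0$, and antisymmetry gives
$$G_{uv}=G_{vu}=G'_{uv}=G'_{vu}.$$
We show that this common value is zero. If $u$ or $v$ is a terminal, one of $G_{uv}$ and $G_{vu}$ is zero by definition.

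Otherwise $c$ and $v$ have loops, and $T_{vw}\ne0$ for some $w$. Row $u$ of $T$ is zero, so $G_{uw}=G'_{uw}$. Apply $\partial_v$ to this equation. Using (6), $E=E'$, and $G_{vv}=G'_{vv}$, we obtain
$$G_{uv}G_{vw}=G'_{uv}G'_{vw}.$$
Hence $G_{uv}T_{vw}=0$, and $G_{uv}=0$.

No matching of either frame, therefore, uses both colors at $c$. By Lemma 2.3, $c$ is a hinge in both. □

**Corollary 3.8** *Consider two finite lists of frames, each frame having a matching. The products of their determinants are proportional if and only if the blocks of the first list can be paired with the blocks of the second, counting repetitions, so that paired blocks are twins. The constant of proportionality is then $\pm1$.*

**Proof** The matrix of a frame is block triangular, so its determinant is, up to sign, the product of those of its blocks. Apply Lemma 3.2, unique factorization, and Theorem 3.7. □

## 4 Application to Structural Constraints

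Return to the model of Section 1. Form an undirected graph with two vertices, $v$ and $\hat v$, for each $v\in V$. Its edges and their symbols are:

- a loop at each $\hat v$, with symbol $\omega_{vv}$;
- an edge $\hat u\hat v$, with symbol $\omega_{uv}$, whenever $u\leftrightarrow v$;
- an edge $\hat vu$, with symbol $\lambda_{vu}$, whenever $u=v$ or $u\to v$.

No two loopless vertices are adjacent. For $A,B\subseteq V$ of equal size, the *frame of the minor* $\det\Sigma_{A,B}$ has as rows the vertices outside $B$, as columns the vertices outside $A$, and all edges that join a row to a column. Write $F_{A,B}$ for its determinant.

The matrix of the whole graph and its inverse are
$$\begin{pmatrix}\Omega&\Lambda\\ \Lambda^\top&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&\Lambda^{-\top}\\ \Lambda^{-1}&-\Sigma\end{pmatrix}.$$
Jacobi's formula for the minors of an inverse therefore gives

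$$\det\Sigma_{A,B}=\pm\,F_{A,B}/F_{\emptyset,\emptyset}, \tag{8}$$

where the sign depends only on the positions and orderings of $A$ and $B$. The empty minor equals one, so there is no loss in giving both sides of (3) the same number of factors.

**Theorem 4.1** *Consider a linear structural equation model with free parameters, possibly with directed cycles and correlated errors. Let $\mathcal P$ and $\mathcal P'$ each be a product of $m$ minors of $\Sigma$.*

1. *The constraint $\mathcal P=0$ is structural if and only if the frame of one of its minors has no matching.*
2. *Suppose all $2m$ frames have matchings. Then $\mathcal P=\kappa\mathcal P'$ is structural for some constant $\kappa$ if and only if the blocks of the frames of $\mathcal P$ can be paired as twins with the blocks of the frames of $\mathcal P'$.*
3. *In that case, matchings of the $2m$ frames can be chosen so that paired blocks use the same edges with the same multiplicities. The constant $\kappa$ is the product of the signs of these matchings and the $2m$ signs in (8).*

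*The conditions can be checked, and $\kappa$ found, in deterministic time polynomial in $|V|$ and $m$.*

**Proof** The admissible parameters form a nonempty open set. So a constraint is structural exactly when it becomes a polynomial identity after denominators are cleared. By (8), both products have denominator $F_{\emptyset,\emptyset}^m$. Statement 1 now follows from Lemma 3.1, and Statement 2 from Corollary 3.8.

For each pair of twins, take a matching of the first without long cycles. Its monomial occurs in the determinant of the second, which therefore has a matching confined to the same edges. These edges form disjoint paths and loops, so the weights at the vertices force any such matching to have the same monomial. All matchings of a frame with a given monomial have the same sign. Hence the ratio of the two determinants is the ratio of the signs of the two matchings. Multiplying over the pairs and using (8) proves Statement 3.

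Each frame has at most $2|V|$ blocks. By Theorem 3.7, being twins is an equivalence relation. So it suffices to sort the blocks into classes by Lemma 2.4 and compare the counts on the two sides. The remaining steps require only bipartite matchings and strongly connected components. □

Statement 1 is the known trek separation criterion in the language of matchings. For tetrad differences in a directed acyclic graph, it is equivalent to the existence of a choke point. Statements 2 and 3 supply the case in which nothing vanishes. Applied to (1), they give a representation theorem for pentads.

**Corollary 4.2** *In a model as in Theorem 4.1, the pentad constraint on five distinct variables is structural if and only if one of the following holds.*

1. *Each side of (1) contains a minor whose frame has no matching.*
2. *All four frames have matchings, the blocks on the two sides can be paired as twins, and the resulting sign is positive.*

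For example, suppose the five variables are the children of two independent factors, with no other edges. Apart from blocks of size one, the blocks on each side of (1) are the $2\times2$ arrays of loadings for the pairs $12$, $34$, $13$, and $24$.

The theorem can detect a constraint when no minor of the observed variables vanishes. Take $k$ independent latent factors, each a parent of all the variables in six disjoint groups $A_1,\ldots,A_6$ of size $k$. Arrange the groups in a hexagon, and allow the errors of two observed variables to be correlated unless the variables lie in adjacent groups. Then
$$\det\Sigma_{A_1,A_2}\det\Sigma_{A_3,A_4}\det\Sigma_{A_5,A_6}
=\det\Sigma_{A_2,A_3}\det\Sigma_{A_4,A_5}\det\Sigma_{A_6,A_1},$$
since each side contains the determinant of each group's loadings once and each factor variance three times.

On the other hand, a hexagon has no four-cycle. So a zero submatrix of the observed part of $\Omega$ has all its rows, or all its columns, in one group. By König's theorem, all but at most $k$ rows of any observed minor can be matched to columns through entries of $\Omega$. The remaining rows and columns can be joined through distinct factors. This gives a matching of the frame, so the minor does not vanish identically.

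Twins can also differ by more than transpositions at cut vertices. For $i$ modulo 5, let a variable $y_i$ have two parents $a_i,b_i$ and four children $u_{i,s},w_{i,s}$, where $s=1,2$. Add the edges $u_{i,s}\leftrightarrow w_{i+s,s}$. Let $A$ consist of the $a$'s and $u$'s, and $B$ of the $b$'s and $w$'s. Obtain $A'$ and $B'$ by exchanging all the $u_{i,2}$ with all the $w_{i,2}$.

Each of the two frames has just one block of size greater than one. Its inner vertices are the $y_i$, and its terminals are the $\hat u_{i,s}$ and $\hat w_{i,s}$. Its double is a single cycle, which passes through the columns $y_i$ in steps of $-1$ in the first frame and $3$ in the second. The cycle has two matchings, and each uses only one value of $s$ at the $y_i$. By Lemma 2.3 the two blocks are twins. The blocks of size one carry the same symbols in both frames, and so
$$\det\Sigma_{A,B}=\pm\det\Sigma_{A',B'}.$$
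Yet the graph of the large block is a subdivision of the complete graph on five vertices, and it has no cut vertex.

Theorem 4.1 also decides equations between nonvanishing products of minors of the correlation matrix. Replacing $X_v$ by $-X_v$ preserves the model. So such an equation can be structural only if the numbers of occurrences of each index on the two sides have the same parity. Clearing the standard deviations then leaves integer powers of the variances, and hence an equation of the form (3).

Finally, just as Shafer, Kogan, and Spirtes (1993) passed from one tetrad difference to a set of them, we can pass from one equation to all the multiplicative equations on a list of minors.

**Theorem 4.3** *In a model as in Theorem 4.1, let $d_1,\ldots,d_m$ be minors of $\Sigma$ that do not vanish identically. Form an integer matrix $\Gamma$ with one row for each class of twins among the blocks of their frames and of the frame of the empty minor. In column $k$, enter the number of blocks of that class in the frame of $d_k$, less the number in the frame of the empty minor. Then, for $e\in\mathbb Z^m$, the product*
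$$d_1^{e_1}\cdots d_m^{e_m}$$
*is a constant function of the parameters if and only if $\Gamma e=0$, and the constant is then $\pm1$. A basis for the group of all such $e$ can be found in deterministic polynomial time.*

**Proof** By (8), Lemma 3.2, and Theorem 3.7, the product is $\pm1$ times a product of powers of pairwise nonproportional irreducible polynomials, one for each class. The exponents are the entries of $\Gamma e$. The matrix $\Gamma$ is computed as in Theorem 4.1, and a basis for the integer kernel of an integer matrix can be found in polynomial time (Kannan and Bachem 1979). □
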